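# Exact Rayleigh Bounds for Random Phase-Rotated Ensembles with Continuous and Quantized Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation between a column of a random phase-rotated (RPR) matrix and a fixed vector is commonly approximated by a Rayleigh law. This paper asks when that approximation is a true upper bound. For continuous phases, the correlation reaches a level $\delta$ with probability at most $e^{-M\delta^2}$, for every length $M$ and every unit-norm vector, once $M\delta^2\ge 8$. Neither the exponent nor the unit prefactor can be improved. For phases quantized to $Q\ge2$ levels, the same bound holds above some finite threshold if and only if $Q\notin\{2,3,4,6\}$. As an application, the number of measurements in a known support detection (SD) guarantee for orthogonal matching pursuit (OMP) is more than halved.

## I. Introduction

Measurement matrices built from phase shifters have constant modulus entries, and in hardware their phases take finitely many values. Performance guarantees for such matrices depend on the probability that a random column correlates strongly with a given vector [1], [2]. The central limit theorem suggests the Rayleigh tail $e^{-s}$, where $s$ is the normalized squared correlation. It says little, however, about short columns, uneven vectors, or the small probabilities that enter a union bound.

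Rigorous bounds have so far been larger than the Rayleigh tail. For RPR columns, Duan, Kim, Dai, and Perrins [1, Lemma 2] obtained $(1-2/g)^{-1/2}e^{-s/g}$ with a free variable $g>2$. Comparison theorems for sums of spherical vectors give the stronger form $Ce^{-s}$, with $C=397$ by Nayar and Tkocz [3] and $C=2e^3/9\approx4.46$ by Pinelis [4]. For random signs with real weights, the best constant relative to the real Gaussian tail is about $3.18$ [5], and it can be replaced by a factor that tends to one far in the tail [6]. Closest to the present question, He, Tkocz, and Wyczesany [7, Remark 5] conjectured that the factor is exactly one, beyond a threshold, for sums of variables uniform on an interval.

In this paper, we prove that the factor is exactly one for RPR columns when $s\ge8$. We then determine which phase quantizations have this property. The answer is arithmetic: five levels suffice but six do not, and three bits suffice but two do not. The proofs borrow the Hölder step of Ball's cube slicing argument [8] and a conditioning step from [3]. The use of irrationality to improve normal approximation follows Klartag and Sodin [9] and Bobkov [10]. The counterexamples reflect the link with lattice point counting found by Esseen [11].

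## II. Coherence Statistics

Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb C^{M\times N}$ have entries

$$A_{mn}=\frac1{\sqrt M}e^{j\Theta_{mn}} \tag{1}$$

with independent phases. For an integer $Q\ge2$, the phases are uniform on $\{2\pi k/Q:0\le k<Q\}$. For $Q=\infty$, they are uniform on $[0,2\pi)$, which is the ensemble of [1].

Let $\mathbf p$ be one column, and let $\mathbf u\in\mathbb C^M$ be a fixed unit-norm vector. Throughout, we write

$$W=\sqrt M\,\mathbf p^*\mathbf u=\sum_{m=1}^M u_m\xi_m,\qquad b_m=|u_m|,\qquad t=\delta\sqrt M, \tag{2}$$

where $\delta>0$ and the $\xi_m$ are independent copies of a random phase factor $\xi$. Zero entries of $\mathbf u$ are omitted from sums and products. The variable $G$ has density $e^{-|x|^2}/\pi$ on $\mathbb C$, and $J_k$ and $I_k$ are the Bessel and modified Bessel functions [12].

The inequality under study is the *Rayleigh bound*

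$$\Pr(|\mathbf p^*\mathbf u|\ge\delta)\le e^{-M\delta^2},\quad\text{equivalently}\quad \Pr(|W|\ge t)\le e^{-t^2}. \tag{3}$$

For continuous phases, it rests on an integral inequality along vertical lines in the complex plane.

**Lemma 1.** *If $q\ge5/2$, $v>0$, and $qv^2\ge32$, then*

$$\int_{-\infty}^{\infty}|I_0(v+jy)|^q\,dy\le2\sqrt{\frac\pi q}\;e^{qv^2/4}. \tag{4}$$

*Proof:* Given in Appendix A.

**Theorem 1.** *Let $Q=\infty$. Then (3) holds for every $M$, every unit-norm $\mathbf u$, and every $\delta$ with $M\delta^2\ge8$.*

*Proof:* Let $b=\max_m b_m$. If $b=1$, then $|W|=1<t$. Otherwise $|W|$ has no atoms, and we distinguish two cases.

*Case 1: $b^2\le2/5$.* The variable $\operatorname{Re}W$ has moment generating function $\prod_m I_0(b_mz)$. There are at least three factors, so the product is integrable on vertical lines and $\operatorname{Re}W$ has a continuous density $f$.

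Put $q_m=b_m^{-2}\ge5/2$, so that $\sum_m1/q_m=1$, and let $x\ge t$. Fourier inversion on the line $\operatorname{Re}z=2x$ and Hölder's inequality give

$$f(x)\le\frac{e^{-2x^2}}{2\pi}\prod_m\Big(\sqrt{q_m}\int_{-\infty}^\infty|I_0(2xb_m+jy)|^{q_m}dy\Big)^{1/q_m}\le\frac{e^{-x^2}}{\sqrt\pi}.$$

The last step is Lemma 1, which applies because $q_m(2xb_m)^2=4x^2\ge32$.

Given $|W|=r$, the density of $\operatorname{Re}W$ is $1/(\pi\sqrt{r^2-x^2})$ on $(-r,r)$. For every $r>t$,

$$\frac2\pi\int_t^r\frac{x\,dx}{\sqrt{(x^2-t^2)(r^2-x^2)}}=1.$$

Averaging over $r$ yields

$$\Pr(|W|>t)=\int_t^\infty\frac{2xf(x)}{\sqrt{x^2-t^2}}\,dx\le\int_t^\infty\frac{2xe^{-x^2}}{\sqrt{\pi(x^2-t^2)}}\,dx=e^{-t^2}.$$

*Case 2: $2/5<b^2<1$.* Write $W=b\xi+W'$ in distribution, and put $\sigma^2=1-b^2$. In the plane, [4, Theorem 1] states that

$$\Pr(|W'|>r)\le C_0\Pr(\sigma|G|>r)\quad\text{for all }r,\qquad C_0=2e^3/9.$$

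Since $t>b$, the function $r\mapsto\Pr(|r+b\xi|>t)$ is nondecreasing on $[0,\infty)$ and vanishes at $0$. Integrating the last display against it gives $\Pr(|W|>t)\le C_0\Pr(|\sigma G+b|>t)$.

With $z=2bt/\sigma^2$, the series for the Marcum function [13] reads

$$\Pr(|\sigma G+b|>t)=e^{-(t^2+b^2)/\sigma^2}\sum_{k\ge0}(b/t)^kI_k(z).$$

Using $I_k\le I_0$, we obtain

$$e^{t^2}\Pr(|W|>t)\le C_0\,e^{-z}I_0(z)\cdot\frac{1}{1-b/t}\exp\Big(1-\frac{(bt-1)^2}{1-b^2}\Big). \tag{5}$$

The factor $e^{-z}I_0(z)$ decreases in $z$, hence in both $b$ and $t$. The remaining factor decreases in $t$. It also decreases in $b$, because its logarithmic derivative is at most $1/(t-b)-2t(bt-1)<0$.

It is therefore enough to evaluate (5) at $b^2=2/5$ and $t^2=8$. There $z^2=320/9$ and $I_0(z)<65$, so the right side is at most $65C_0e^{-6}/(1-1/\sqrt{20})<0.93$. ∎

**Remark 1.** If $u_m=1/\sqrt M$ and $M\to\infty$ with $s=M\delta^2$ fixed, the left side of (3) tends to $e^{-s}$. Hence, for each $s\ge8$, its supremum over all $M$ and $\mathbf u$ equals $e^{-s}$. Some threshold is necessary, since $\mathbf u=(1,1)/\sqrt2$ gives probability $1/3>e^{-3/2}$ at $s=3/2$.

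Quantized phases are not rotation invariant, and their characteristic function does not decay. The next lemma limits how closely its modulus can return to one. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle x,y\rangle=\operatorname{Re}(\bar xy)$.

**Lemma 2.** *Let $Q=5$ or $7\le Q<\infty$, and put $\psi(w)=\big(1-|\mathbb Ee^{j\langle w,\xi\rangle}|^2\big)^{1/2}$. Then, for all $w\ne0$,*

$$\psi(w)\ge\tfrac18\min\{|w|,|w|^{-1}\}. \tag{6}$$

*Proof:* Given in Appendix B.

**Theorem 2.** *There is an absolute constant $s_*$ for which the following statements hold.*

*(a) If $Q=5$ or $7\le Q<\infty$, then (3) holds for every $M$, every unit-norm $\mathbf u$, and every $\delta$ with $M\delta^2\ge s_*$.*

*(b) If $Q\in\{2,3,4,6\}$, then every nonempty open interval in $(0,\infty)$ contains a value of $M\delta^2$ at which (3) fails for some $M$ and $\mathbf u$.*

*Proof:* Given in Appendix C.

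Call $Q$ *admissible* if $Q\notin\{2,3,4,6\}$. Set $s_\infty=8$, and set $s_Q=s_*$ for finite admissible $Q$. Let $\mu(\mathbf A)=\max_{i\ne k}|\mathbf a_i^*\mathbf a_k|$ be the coherence. Conditioning on one column of each pair gives

$$\Pr(\mu(\mathbf A)<\delta)\ge1-\binom N2e^{-M\delta^2},\qquad M\delta^2\ge s_Q. \tag{7}$$

We use a union bound in place of the product in [1, Theorem 1] because the inner products are only pairwise independent.

**Remark 2.** The exceptional values of $Q$ are exactly those whose roots of unity generate a discrete subgroup of $\mathbb C$. They include the Bernoulli ensemble, which is the comparison ensemble in [1].

## III. Support Detection Bounds for OMP

We now carry the Rayleigh bound over to the SD problem.

### A. Measurement Model and OMP Algorithm

The observation is $\mathbf y=\mathbf A\mathbf x$, where $\mathbf x$ is fixed and has a support $\mathcal S$ of size $K$. Starting from the residual $\mathbf r_0=\mathbf y$, OMP selects a column with the largest absolute correlation with the residual, breaking ties by index. The next residual is the component of $\mathbf y$ orthogonal to all selected columns. Let $\mathcal V_{\rm SSD}$ be the event that the first $K$ selections form $\mathcal S$.

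### B. Support Detection Performance Guarantee

**Theorem 3.** *Let $Q$ be admissible and $\sqrt{s_Q/M}\le\delta\le1/K$. Then*

$$\Pr(\mathcal V_{\rm SSD})\ge1-\binom K2e^{-M\delta^2}-K(N-K)\,e^{-M(1-(K-1)\delta)/K}. \tag{8}$$

*In particular, for $\epsilon\in(0,1)$, we have $\Pr(\mathcal V_{\rm SSD})\ge1-\epsilon$ whenever*

$$M\ge K^2\max\{s_Q,\ \ln(KN/\epsilon)\}. \tag{9}$$

*Proof:* Given in Appendix D.

The condition in [1, Theorem 2] is $M\ge gK^2\ln\big(KN/(\epsilon\sqrt{1-2/g})\big)$. For $Q=\infty$ and $KN/\epsilon\ge e^8$, the right side of (9) is less than half of this for every $g>2$.

## IV. Numerical Evaluations

The values below are evaluations of the formulas for $Q=\infty$, and no simulation is involved. At $M\delta^2=8$, the optimized tail bound of [1] is $8.5\times10^{-2}$, and the bound of [4] is $1.5\times10^{-3}$. The exact worst-case value is $e^{-8}\approx3.4\times10^{-4}$.

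The table lists the sufficient number of measurements for $\epsilon=0.1$, before rounding up. Its first row is the setting simulated in [1].

| $(N,K)$ | [1], optimal $g$ | (9) | (8) with $\delta=\sqrt{8/M}$ |
|---|---|---|---|
| $(200,2)$ | 82.5 | 33.2 | 32.8 |
| $(10^4,3)$ | 266.5 | 113.5 | 92.2 |
| $(10^6,4)$ | 635.0 | 280.1 | 185.7 |

## V. Conclusion and Discussion

Beyond an absolute threshold, the Rayleigh tail is the exact worst-case correlation tail of an RPR column. Quantization preserves this property precisely when the phase alphabet does not lie in a lattice.

Several limitations remain. The threshold $8$ is not claimed to be the smallest possible. The constant $s_*$ has not been evaluated, and the value produced by the proof would be very large. Theorem 2(b) shows that violations exist, but not that they are large enough to affect OMP. Finally, Theorem 3 is aimed at small $K$. For large $K$, the singular value method of [2] gives a better order than a coherence argument.

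## Appendix A: Proof of Lemma 1

Put $V=v^2$, $Y=y^2$, $R=I_1/I_0$, and

$$\varphi=\frac{|I_0(v+jy)|}{I_0(v)}\le1,\qquad\beta(v)=\frac{2\cosh^2v}{\pi I_0(v)^2},\qquad D(V)=\frac V4-\ln I_0(v).$$

We must show that

$$F:=\frac12\sqrt{\frac q\pi}\,e^{-qD(V)}\int_{-\infty}^\infty\varphi^q\,dy\le1.$$

The Bessel values used below come from the power series of $I_0$ and $I_1$. In particular,

$$R(2)=0.6977\ldots,\quad\beta(2)=1.7340\ldots,\quad D(4)=0.17600\ldots,\quad D(12.8)=1.1359\ldots.$$

*Preliminaries.* Let $z_k>2.4$ be the positive zeros of $J_0$. The product $I_0(z)=\prod_k(1+z^2/z_k^2)$ gives

$$D(V)=V^2\sum_k\int_0^1\frac{\tau\,d\tau}{z_k^2(z_k^2+\tau V)}.$$

Thus $D$ is positive and increasing, $D/V^2$ is decreasing, and $D/V$ is concave.

Let $X,X'$ be independent copies of the cosine of a uniform angle. By symmetry,

$$R=\frac{\mathbb E[X\sinh vX]}{\mathbb E\cosh vX}\le\tanh v,$$

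so $\beta$ is increasing. Likewise,

$$2R'=\frac{\mathbb E[(X-X')^2\cosh(v(X+X'))]}{I_0(v)^2}\ge I_0(v)^{-2}\ge e^{-V/2}. \tag{10}$$

Bessel's equation gives $R'=1-R/v-R^2$.

Finally, take $y>0$ in $I_0(v+jy)=\frac1\pi\int_{-1}^1e^{(v+jy)w}(1-w^2)^{-1/2}dw$. Deform the path to the two rays $w=\pm1+j\tau$, $\tau>0$. On these rays $|1-w^2|\ge2\tau$, so $|I_0(v+jy)|\le\sqrt{2/(\pi y)}\cosh v$. Since $\varphi$ is even in $y$,

$$\varphi^2\le\beta(v)/|y|. \tag{11}$$

*Case 1: $V\le4$.* We first prove that

$$\varphi^4\le(1+Ye^{-V/2})^{-1}. \tag{12}$$

Suppose $Y\le8$. The product formula gives

$$\varphi^2=\prod_k\Big(1-\frac{Y(2z_k^2-2V-Y)}{(z_k^2+V)^2}\Big).$$

Hence $\varphi^4\le e^{-YE(V,Y)}$, where

$$E(V,Y)=\sum_k\frac{4z_k^2-4V-2Y}{(z_k^2+V)^2}=\frac{2R}v-\Big(2+\frac Y{2V}\Big)\Big(\frac Rv-R'\Big).$$

It suffices to show $E(V,Y)\ge Y^{-1}\ln(1+Ye^{-V/2})$. The left side is affine in $Y$ and the right side is convex, so only $Y\to0$ and $Y=8$ need checking. The first of these is (10).

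For the second, each summand of $E(V,8)$ decreases on $[0,4]$, since its derivative has the sign of $4V+32-12z_k^2$. The function $\ln(1+8e^{-V/2})$ also decreases. The following endpoint values therefore settle $Y=8$.

| Range of $V$ | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ |
|---|---|---|---|---|
| $8E(V,8)$ is at least | 2.72 | 1.95 | 1.47 | 1.14 |
| $\ln(1+8e^{-V/2})$ is at most | 2.20 | 1.77 | 1.38 | 1.03 |

Now suppose $Y\ge8$. For $V\le4$, the power series give

$$\cosh v\le1+\frac V2+\frac{V^2}{24}+\frac{V^3}{600},\qquad I_0(v)e^{V/8}\ge1+\frac{3V}8+\frac{7V^2}{128}+\frac{V^3}{256}.$$

Consequently,

$$1.11\,I_0(v)e^{V/8}-\cosh v\ge0.11-0.084V+0.019V^2>0.$$

This implies $\beta^2e^{-V/2}\le4(1.11)^4/\pi^2<0.616$. Also, $\beta^2/Y\le\beta(2)^2/8<0.376$. The two bounds sum to less than one, so (11) gives (12).

Integrating (12) and using $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, we get

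$$\int_{-\infty}^\infty\varphi^q\,dy\le\sqrt\pi\,e^{V/4}\,\frac{\Gamma(q/4-1/2)}{\Gamma(q/4)}\le2\sqrt{\frac\pi q}\,\frac{e^{V/4}}{1-2/q}.$$

Since $q\ge32/V$, we have $qD(V)\ge2VD(4)\ge0.352V$. We also have $-\ln(1-2/q)\le-\ln(1-V/16)\le0.072V$. Therefore $\ln F\le(0.25+0.072-0.352)V<0$.

*Case 2: $V\ge4$.* Integrating $\varphi^2\le\min\{1,\beta/|y|\}$ gives

$$F\le\bar F:=\sqrt{\frac q\pi}\,\frac{\beta(v)\,e^{-qD(V)}}{1-2/q}.$$

For $v\ge2$ and $q\ge5/2$,

$$\partial_q\ln\bar F=\frac{q-6}{2q(q-2)}-D\le\frac1{12}-D(4)<0,$$

$$\partial_v\ln\bar F=2(\tanh v-R)-q\Big(\frac v2-R\Big)\le(2-q)(1-R)<0.$$

It remains to treat the arc $q=32/V$, $4\le V\le12.8$.

The function $\rho(v)=1-5/(8v)$ satisfies $\rho(2)<R(2)$ and

$$1-\rho/v-\rho^2-\rho'=\frac{16v-25}{64v^2}>0\qquad(v\ge2).$$

Comparison with the differential equation for $R$ shows that $R\ge\rho$ on $[2,\infty)$. Hence $(\ln\beta)'\le5/(4v)$, and $\beta(v)\le\beta(2)(V/4)^{5/8}$. Using $\ln(V/4)\le V/8+\ln2-1$, we find on the arc that

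$$\ln\bar F\le0.98+\frac V{64}-\ln\Big(1-\frac V{16}\Big)-\frac{32D(V)}V.$$

The right side is convex. It is below $-0.07$ at $V=4$ and below $-0.04$ at $V=12.8$. ∎

## Appendix B: Proof of Lemma 2

Let $\zeta=e^{2\pi j/Q}$, and let $h$ be an integer with $1\le h\le Q/2$. For $k\in\mathbb Z/Q\mathbb Z$, define

$$x_k=\frac{\langle w,\zeta^k(1-\zeta^h)\rangle}{2\pi}=B\cos\Big(\frac{2\pi k}Q+\alpha\Big).$$

Here $\alpha$ does not depend on $k$, and $B=|w|\sin(\pi h/Q)/\pi$ satisfies

$$\frac{2|w|h}{\pi Q}\le B\le\frac{|w|h}Q.$$

Let $n_k$ be an integer nearest to $x_k$, and put $\varepsilon^2=Q^{-1}\sum_k(x_k-n_k)^2$.

The variables $e^{j\langle w,\xi\rangle}$ and $e^{j\langle w,\zeta^h\xi\rangle}$ have the same mean, and both have standard deviation $\psi(w)$. Their $L^2$ distance is thus at most $2\psi(w)$. It is at least $4\varepsilon$, because $|e^{2\pi jx_k}-1|\ge4|x_k-n_k|$. Hence $\psi(w)\ge2\varepsilon$.

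If $|w|\le Q/2$, take $h=\lfloor Q/(2\max\{1,|w|\})\rfloor$. Then $\min\{1,|w|\}/(2\pi)\le B\le1/2$. Thus $\varepsilon=B/\sqrt2$, and (6) follows.

If $|w|>Q/2$, take $h=1$, so that $1/\pi\le B\le|w|/Q$. The symmetric operator $(Lx)_k=x_{k-1}+x_{k+1}$ satisfies $Lx=\tau x$ with $\tau=2\cos(2\pi/Q)$. This eigenvalue is irrational, since it is an algebraic integer in $(0,1)\cup(1,2)$.

Suppose $n=0$ or $n$ is an eigenvector of $L$. An integer eigenvector has a rational eigenvalue, so in either case $n\perp x$. Then $\varepsilon\ge B/\sqrt2$, which gives (6).

Otherwise the integer vectors $n$ and $Ln$ are linearly independent. Put $d=Ln-\tau n=(L-\tau)(n-x)$. We have $\|d\|_\infty\le4\sqrt Q\,\varepsilon$ and $\|n\|_\infty\le2B$. For some $k$ and $l$,

$$1\le|n_k(Ln)_l-n_l(Ln)_k|=|n_kd_l-n_ld_k|\le16B\sqrt Q\,\varepsilon\le16|w|\varepsilon.$$

This again gives (6). ∎

## Appendix C: Proof of Theorem 2

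### Part (a)

Here $c$ and $C$ denote positive absolute constants that may change from line to line, and $t$ exceeds a sufficiently large absolute constant. Put

$$\kappa=\sum_mb_m^4,\qquad\eta=\kappa t^4.$$

We show that exponential tilting gains a factor $e^{-c\min\{\eta,\sqrt\eta\}}$, while Gaussian approximation of the tilted law loses only a factor $1+C\eta t^{-1/2}$.

*Step 1: The gain.* Since $I_k(r)$ decreases in $|k|$, the Fourier series of $e^{r\cos\theta}$ gives

$$\mathbb Ee^{\langle v,\xi\rangle}\le\sum_{k\in\mathbb Z}I_{kQ}(|v|)\le\sum_{k\in\mathbb Z}I_{4k}(|v|)=\cosh^2(|v|/2).$$

Also, $2\ln\cosh x\le x^2-c_0\min\{x^2,x^4\}$ for an absolute $c_0>0$, and $(tb_m)^2\le\sqrt\eta$. For $|\lambda|=2t$, it follows that

$$\mathbb Ee^{\langle\lambda,W\rangle}\le e^{t^2-H},\qquad H=c_0\min\{\eta,\sqrt\eta\}. \tag{13}$$

The average of $e^{\langle\lambda,x\rangle}$ over the circle $|\lambda|=2t$ is $I_0(2t|x|)$. Markov's inequality therefore gives

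$$\Pr(|W|\ge t)\le\frac{e^{t^2-H}}{I_0(2t^2)}\le Ct\,e^{-t^2-H}.$$

This proves (3) when $\eta\ge\sqrt t$. From now on, assume $\eta<\sqrt t$.

*Step 2: Tilting and smoothing.* Put $\rho=t-\kappa$ and $h(x)=\mathbf 1_{\{|x|\ge\rho\}}/I_0(2t|x|)$. Let $Z$ be independent of $W$, with a fixed smooth density supported in the unit disc and characteristic function $\chi$. Because $(\ln I_0)'\le1$,

$$\mathbf 1_{\{|W|\ge t\}}\le e^{2t\kappa}I_0(2t|W|)\,h(W+\kappa Z).$$

Let $\mathbb E_\lambda$ denote expectation under the probability measure tilted by $e^{\langle\lambda,W\rangle}$. By (13),

$$\Pr(|W|\ge t)\le e^{2t\kappa+t^2-H}\max_{|\lambda|=2t}\mathbb E_\lambda h(W+\kappa Z). \tag{14}$$

The Gaussian counterpart of the last expectation is

$$m_0:=\mathbb Eh(G+\lambda/2)=e^{-t^2}\,\mathbb E[h(G)I_0(2t|G|)]=e^{-t^2-\rho^2}.$$

Since $1/2\le(\ln I_0)'\le1$ on $[2,\infty)$, for $r>\rho$ we have $h(r)\le Ctm_0e^{-t(r-\rho)}$ and $|h'(r)|\le2th(r)$. The Fourier transform of $h$ is $\hat h(y)=2\pi\int_\rho^\infty h(r)J_0(r|y|)\,r\,dr$. We estimate it directly and after one integration by parts, using $|J_0(x)|,|J_1(x)|\le Cx^{-1/2}$. This gives

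$$|\hat h(y)|\le Cm_0\min\{(t/|y|)^{1/2},\,(t/|y|)^{3/2}\}. \tag{15}$$

*Step 3: The arithmetic input.* Let $\mathcal M=\{m:tb_m\le1\}$. Then $\sum_{m\notin\mathcal M}b_m^2\le\kappa t^2\le1/2$. Define

$$\Psi(y)=\Big(\sum_{m\in\mathcal M}\psi(\bar u_my)^2\Big)^{1/2}.$$

Lemma 2 and Jensen's inequality, with weights proportional to $b_m^2$, give

$$\Psi(y)^2\ge c\sum_{m\in\mathcal M}\frac{b_m^2|y|^2}{(1+b_m^2|y|^2)^2}\ge\frac{c|y|^2}{(1+\kappa|y|^2)^2}. \tag{16}$$

If $\xi'$ is an independent copy of $\xi$, then $\psi(w)^2=\frac12\mathbb E|e^{j\langle w,\xi-\xi'\rangle}-1|^2$. By Minkowski's inequality, the even functions $\psi$ and $\Psi$ are subadditive. Thus, for $\ell\ge1$, (16) shows that two points of $\{\Psi\le\ell\}$ are either at most $C\ell$ apart or at least $c/(\kappa\ell)$ apart.

Cut any square of side $1/\kappa$ into at most $C\ell^2$ squares of diameter less than $c/(\kappa\ell)$. In each of them, $\{\Psi\le\ell\}$ has area at most $C\ell^2$. Its area in the large square is then at most $C\ell^4$, so the integral of $e^{-c\Psi^2}$ over that square is at most $C$. Tiling the plane and using $|\chi(y)|\le C(1+|y|)^{-3}$, we obtain

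$$\int_{\mathbb R^2}|\chi(\kappa y)|\,e^{-c\Psi(y)^2}dy\le C. \tag{17}$$

*Step 4: Characteristic functions.* For $v,w\in\mathbb R^2$, put

$$\phi_v(w)=\frac{\mathbb Ee^{\langle v,\xi\rangle+j\langle w,\xi\rangle}}{\mathbb Ee^{\langle v,\xi\rangle}},\qquad\gamma_v(w)=e^{j\langle v,w\rangle/2-|w|^2/4}.$$

We claim that

$$|\phi_v(w)-\gamma_v(w)|\le C|w|(|v|+|w|)^3. \tag{18}$$

Regard $\xi$ as a real vector, and let $P(z)=e^{-z\cdot z/4}\,\mathbb Ee^{z\cdot\xi}$ for $z\in\mathbb C^2$, with the bilinear dot product. The moments of $\xi$ and $G$ agree through order three, and $P$ is bounded on $|z|\le2$ uniformly in $Q$. Cauchy's estimates give $|\nabla P(z)|\le C|z|^3$ for $|z|\le1$.

When $|v|+|w|\le1$, (18) follows from $\phi_v(w)=\gamma_v(w)P(v+jw)/P(v)$ and $P(v)\ge e^{-1/4}$. Otherwise it follows from $|\phi_v(w)-1|\le|w|$ and $|\gamma_v(w)-1|\le|w|(|v|+|w|)$.

The tilted law of $\xi$ has density at least $e^{-2|v|}$ relative to the original law. Hence $1-|\phi_v(w)|^2\ge e^{-4|v|}\psi(w)^2$. In addition, $\psi(w)^2\le|w|^2/2$. For $|v|\le2$, both $|\phi_v(w)|$ and $|\gamma_v(w)|$ are therefore at most $e^{-c\psi(w)^2}$.

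The characteristic functions of the tilted $W$ and of $G+\lambda/2$ are, respectively,

$$\Phi(y)=\prod_m\phi_{\bar u_m\lambda}(\bar u_my),\qquad\Phi_0(y)=\prod_m\gamma_{\bar u_m\lambda}(\bar u_my).$$

Both have modulus at most $e^{-c\Psi(y)^2}$. We telescope the products and apply (18). Omitting one factor costs only a constant, because $\psi\le1$. Together with $|\chi(\kappa y)-1|\le\kappa|y|$, this yields

$$|\chi(\kappa y)\Phi(y)-\Phi_0(y)|\le C\kappa t^3(1+|y|)^4e^{-c\Psi(y)^2}. \tag{19}$$

*Step 5: The loss.* By Parseval's formula,

$$|\mathbb E_\lambda h(W+\kappa Z)-m_0|\le\frac1{4\pi^2}\int_{\mathbb R^2}|\hat h(y)|\,|\chi(\kappa y)\Phi(y)-\Phi_0(y)|\,dy.$$

On $|y|\le\kappa^{-2/3}$, we have $\kappa|y|^2\le|y|^{1/2}$, so (16) gives $\Psi(y)^2\ge c(|y|-1)$. By (15) and (19), this region contributes at most $Cm_0\kappa t^{7/2}$.

On the complement, (15) gives $|\hat h|\le Cm_0\kappa t^{3/2}$. By (17) and $|\Phi_0(y)|=e^{-|y|^2/4}$, that region contributes at most $Cm_0\kappa t^{3/2}$.

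Substituting in (14), we conclude that

$$\Pr(|W|\ge t)\le\exp\big(-t^2-H+C\eta t^{-1/2}\big).$$

Since $\eta<\sqrt t$, we have $H\ge c_0\eta t^{-1/4}$. This exceeds $C\eta t^{-1/2}$ once $t$ is larger than an absolute constant, which proves (a).

### Part (b)

Let $Q\in\{3,4,6\}$, let $M$ be even, and take $u_m=(-1)^m/\sqrt M$. Then $\sqrt M\,W$ is a sum of $M/2$ independent copies of $\xi-\xi'$. Put $\Delta(r)=\Pr(|W|\ge r)-e^{-r^2}$.

Suppose that $\Delta\le0$ on a fixed open interval $\mathcal I\subset(0,\infty)$ for all even $M$. Fix a compact interval $\mathcal I'\subset\mathcal I$ of positive length. Constants may now depend on these intervals.

For smooth $f$ whose derivative has compact support in $(0,\infty)$,

$$\mathbb Ef(|W|)-\mathbb Ef(|G|)=\int_0^\infty f'(r)\Delta(r)\,dr. \tag{20}$$

First choose $f'\ge0$ supported in $\mathcal I$ and equal to one on $\mathcal I'$. The moments of $\xi-\xi'$ and $\sqrt2\,G$ agree through order three. Replacing the summands one at a time and applying Taylor's formula shows that the left side of (20) is $O(1/M)$. Because $\Delta$ has constant sign on $\mathcal I$,

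$$\int_{\mathcal I'}|\Delta(r)|\,dr=O(1/M). \tag{21}$$

The values of $\xi-\xi'$ generate a planar lattice. Hence

$$\Lambda=\{w:\langle w,\xi-\xi'\rangle\in2\pi\mathbb Z\text{ almost surely}\}$$

is also a planar lattice. Let $T\asymp\sqrt M$ be the length of a shortest nonzero vector of $\sqrt M\Lambda$, and let $\omega\ge0$ be a fixed nonzero smooth function supported in $\mathcal I'$.

Now choose $f(r)=\omega(r)J_0(Tr)$. Then $\|f'\|_\infty=O(T^{1/2})$, so (20) and (21) give

$$\mathbb Ef(|W|)-\mathbb Ef(|G|)=O(M^{-3/4}). \tag{22}$$

We evaluate the same difference in another way. Put

$$B_M(y)=\mathbb E[\omega(|W|)e^{j\langle y,W\rangle}],\qquad B(y)=\mathbb E[\omega(|G|)e^{j\langle y,G\rangle}].$$

The two expectations in (22) are the averages of $B_M$ and $B$ over the circle $|y|=T$. Since $B$ is a radial Schwartz function, its average is $O(T^{-2})$.

The function $|\mathbb Ee^{j\langle w,\xi\rangle}|$ is $\Lambda$-periodic, equals one only on $\Lambda$, and has a nondegenerate maximum there. The characteristic function of $W$ is consequently bounded by $e^{-cd(y)^2}$, where $d(y)=\operatorname{dist}(y,\sqrt M\Lambda)$. The function $B_M$ is its convolution with a fixed Schwartz function. Thus $B_M$ is $\sqrt M\Lambda$-periodic and satisfies $|B_M(y)|\le C(1+d(y))^{-2}$. By the central limit theorem, $B_M\to B$ locally uniformly.

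The circle $|y|=T$ passes through a fixed number $\nu\ge2$ of points of $\sqrt M\Lambda$. On this circle, $d(y)$ is comparable to the arc length to the nearest such point. Dominated convergence in the arc length, followed by Fourier inversion, gives

$$2\pi T\,\mathbb Ef(|W|)\longrightarrow\nu\int_{-\infty}^\infty B((y,0))\,dy=4\nu\int_0^\infty\omega(r)e^{-r^2}dr>0.$$

The left side of (22) therefore has exact order $M^{-1/2}$, which is a contradiction.

Finally, let $Q=2$. Then $\frac{1+j}2\xi+\frac{1-j}2\xi'$ is uniform on the fourth roots of unity. Replacing each $u_m$ by the two entries $u_m(1\pm j)/2$ turns every counterexample for $Q=4$ into one for $Q=2$ with the same $t$. ∎

## Appendix D: Proof of Theorem 3

We use the decoupling argument of Tropp and Gilbert [2], with the coherence step of [1]. Put $\delta_1=\sqrt{(1-(K-1)\delta)/K}$, so that $\delta_1\ge1/K\ge\delta$.

By (7), the event $\mathcal D=\{\mu(\mathbf A_{\mathcal S})<\delta\}$ fails with probability at most $\binom K2e^{-M\delta^2}$. For $K=1$, take $\mathcal D$ to be the sure event. On $\mathcal D$, Gershgorin's theorem gives $\lambda_{\min}(\mathbf A_{\mathcal S}^*\mathbf A_{\mathcal S})\ge K\delta_1^2$. Every $\mathbf r$ in the range of $\mathbf A_{\mathcal S}$ then satisfies

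$$\|\mathbf A_{\mathcal S}^*\mathbf r\|_\infty\ge K^{-1/2}\|\mathbf A_{\mathcal S}^*\mathbf r\|_2\ge\delta_1\|\mathbf r\|_2.$$

Run OMP using only the columns in $\mathcal S$. Its residuals $\tilde{\mathbf r}_0,\dots,\tilde{\mathbf r}_{K-1}$ depend only on $\mathbf A_{\mathcal S}$, lie in its range, and are nonzero on $\mathcal D$.

Condition on a value of $\mathbf A_{\mathcal S}$ in $\mathcal D$. By (3), outside an event of probability at most $K(N-K)e^{-M\delta_1^2}$,

$$|\mathbf a_n^*\tilde{\mathbf r}_i|<\delta_1\|\tilde{\mathbf r}_i\|_2\qquad\text{for all }n\notin\mathcal S,\ 0\le i<K.$$

By induction, the full algorithm then makes the same selections as the restricted one. This proves (8). Taking $\delta=1/K$ and using $\binom K2+K(N-K)\le KN$ gives (9). ∎
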